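\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Admissibility of Bayes Prediction and Cross Validation\\
Is Determined by the Real Log Canonical Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimator of a normal mean can be improved in three or more dimensions, and the unbiased estimator of its loss in five or more. In singular learning machines, it has been unknown when Bayes prediction and its cross-validation can be improved. Watanabe proved that the generalization and cross-validation errors asymptotically add up to $2\lambda/n$, where $\lambda$ is the real log canonical threshold, and suggested that $\lambda$ is a bound for statistical estimation. In this paper, we compare arbitrary procedures by their local asymptotic risks near a $k$ dimensional submodel, and prove two theorems. First, the Bayes predictive distribution can be improved along the submodel, without being made worse elsewhere, if and only if $\lambda-k/2>1$. In that case an explicit shrinkage of the posterior samples, which does not require the value of $\lambda$, has a learning coefficient strictly below $\lambda$. Second, cross-validation and the widely applicable information criterion are always best among unbiased criteria, but they can be improved in mean square, over the local alternatives supported by the prior, if and only if $\lambda-k/2>2$. Thus in both problems the role of the dimension is played by the birational invariant $2\lambda$.
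\end{abstract}

\section{Introduction}

In neural networks, reduced rank regressions, and other hierarchical models, the parameters that realize a smaller model form a set with singularities. Singular learning theory describes Bayes learning at such distributions \cite{Book,States}. The average generalization error is asymptotically $\lambda/n$, where $n$ is the sample size and $\lambda$ is the real log canonical threshold. Watanabe \cite{CV} proved that the leave-one-out cross-validation is asymptotically equivalent to the widely applicable information criterion (WAIC), and that the generalization error $B_g(n)$ and the cross-validation error $C_v(n)$ satisfy
\begin{equation}\label{eq:sum}
B_g(n)+C_v(n)=\frac{2\lambda}{n}+o_p\Bigl(\frac1n\Bigr).
\end{equation}

This law raises two questions. The discussion in \cite{CV} ends with the suggestion that $\lambda$ is a bound on what estimation can attain for a given model and prior. Is it? Also, by eq.~(\ref{eq:sum}), cross-validation reports its smallest errors on the samples whose true errors are largest. Does another criterion estimate the generalization error more accurately?

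At one fixed distribution, any procedure is beaten by guessing that distribution. We therefore follow H\'ajek \cite{Hajek} and require a competitor to be no worse at distributions within distance $O(n^{-1/2})$. For a normal mean the answers are classical. The usual estimator is inadmissible exactly in dimensions $d\geq3$ \cite{Stein56,JS}, and the unbiased estimator of its loss exactly in dimensions $d\geq5$ \cite{Johnstone}. Related results are known for predictive distributions in regular models \cite{Komaki,BGX} and for AIC in linear regression \cite{Matsuda}. For singular models, the Bayes generalization error near a singularity was computed in examples \cite{WA}, and an adjusted cross-validation using held-out data was proposed \cite{Unknown}. To our knowledge, admissibility has not been decided for either problem.

We answer both questions for analytic models. Let $S$ be a smooth $k$ dimensional submodel, such as a family of smaller networks, and put
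\[
\kappa=\lambda-\frac k2 .
\]
First, if $\kappa\leq1$, a learning method that is nowhere worse than Bayes prediction has learning coefficient $\lambda$ at almost every point of $S$. In this case $\lambda$ is indeed a bound. If $\kappa>1$, we construct a method that is nowhere worse and whose coefficient is at most
\[
\lambda-\frac{(\kappa-1)^2}{\lambda+\nu-k},
\]
where $\nu$ is the singular fluctuation. Second, no unbiased criterion is better than cross-validation or WAIC. A biased criterion that is better, over the local alternatives supported by the prior, exists if and only if $\kappa>2$. The critical values $\kappa=1$ and $\kappa=2$ are included in the proofs.

Section 2 recalls singular learning theory and attaches a measure on a cone to each distribution in the model. Section 3 defines the local risks and reduces their comparison to a Gaussian problem. Section 4 solves this problem and proves the two theorems. Section 5 discusses earlier results, an example, and the scope of the theorems, and Section 6 concludes.

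\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Variable & Name & Definition\\
\hline
$\theta_n(w),\ r_n(w)$ & local parameter and radius & eq.~(\ref{eq:theta})\\
$\mu,\ \Theta$ & cone measure and its support & Lemma \ref{L:cone}\\
$R(\,\cdot\,;q_n)$ & local risk & eq.~(\ref{eq:risk})\\
$\av{\;\;},\ \delta$ & limit posterior average and mean & eq.~(\ref{eq:post})\\
$e_1,\ e_2$ & limit errors & eq.~(\ref{eq:e})\\
$\kappa$ & normal threshold & eq.~(\ref{eq:product})\\
$\Delta_h(g)$ & risk difference & eq.~(\ref{eq:Delta})\\
\hline
\end{tabular}
\end{center}
\caption{Main notation}
\end{table}

\section{Bayes Learning Theory}

This section fixes the notation and states the known results that we use. The letter $C$ denotes constants that may change from line to line.

\subsection{Framework}

Let $p_w(x)=p(x|w)$, $w\in W\subset\RR^d$, be probability densities on $\RR^N$ that are positive on one common set and vanish outside it. Integrals in $x$ are taken over that set. We write $\MM=\{p_w;w\in W\}$. For a prior $\varphi(w)$ and independent samples $X_1,\dots,X_n$, let $\EE_w[\;]$ be the ordinary posterior average and $\EE_w^{(i)}[\;]$ the one computed without $X_i$. The Bayes predictive distribution is $p^*=\EE_w[p_w]$, and
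\[
C_vL(n)=-\frac1n\sum_i\log\EE_w^{(i)}[p_w(X_i)],\qquad
\WAIC(n)=-\frac1n\sum_i\log p^*(X_i)+\frac{V(n)}n,
\]
where $V(n)$ is the sum of the posterior variances of $\log p_w(X_i)$.

Fix $q\in\MM$, and let $D$ denote the Kullback-Leibler divergence. We put
\[
f(x,w)=\log\frac{q(x)}{p_w(x)},\quad K(w)=D(q\|p_w),\quad L_n=-\frac1n\sum_i\log q(X_i),
\]
and $B_g(n)=D(q\|p^*)$, $C_v(n)=C_vL(n)-L_n$. The largest pole of $\int K(w)^z\varphi(w)dw$ is $-\lambda$, its order is $m$, and $\nu=\lim\EE[V(n)]/2$ under $q$. These constants depend on $q$.

\subsection{Singular Learning Theory}

\noindent{\bf Assumptions.}\\
(1) $W$ is compact and is defined by finitely many analytic inequalities.\\
(2) $\varphi$ is the product of a nonnegative analytic function and a positive smooth function. Its support is $W$, and no single density has positive prior probability.\\
(3) For each $q\in\MM$, the functions $w\mapsto f(x,w)$ extend holomorphically to a common complex neighborhood of $W$. On that neighborhood $|f(x,w)|\leq M(x)$, where $\int e^{aM}q\,dx<\infty$ for some $a>0$.

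\vskip3mm
Under these assumptions the following results are available.

\vskip2mm\noindent
(F1) Under $q$, $\WAIC(n)=C_vL(n)+O_p(n^{-2})$, and eq.~(\ref{eq:sum}) holds \cite[Corollary 1 and Theorem 2]{CV}.

\vskip2mm\noindent
(F2) For small $\epsilon>0$, the prior on $\{K\leq\epsilon\}$ is a finite sum of images of measures $u^{\bf h}b(u)du$ under analytic maps $w(u)$. Here $u$ runs over a closed cube with a corner at the origin, $b>0$ is smooth, and
\[
K(w(u))=u^{2\bf k},\qquad f(x,w(u))=u^{\bf k}a(x,u),
\]
with multi-indices ${\bf h},{\bf k}$ and $a$ analytic in $u$. The minimum of $({\bf h}_j+1)/(2{\bf k}_j)$ is $\lambda$, and $m$ is the largest number of indices attaining it in one cube \cite[Chapter 6]{Book}.

\vskip2mm\noindent
(F3) Under $q$, $n\EE_w[K(w)]$ is asymptotically uniformly integrable, and its expectation tends to $\lambda+\nu$ \cite{Book,States}.

\subsection{Cone Measure}

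We write $\theta\cdot\theta'$ and $\|\theta\|$ for the inner product and norm of $L^2(dx)$. Let $\HH$ be the orthogonal complement of $\sqrt q$. Define $\xi(p)=2\sqrt p$, $c_n=n^\lambda/(\log n)^{m-1}$, and
\begin{equation}\label{eq:theta}
\theta_n(w)=\sqrt{nq}\,\{K(w)-f(\cdot,w)\}\in\HH,\qquad r_n(w)=\sqrt{2nK(w)}.
\end{equation}
In each cube, $\theta_n=r_nv(u)$ with $v(u)=\sqrt{q/2}\,\{u^{\bf k}-a(\cdot,u)\}$. By Cauchy's estimates, $a$ and $\nabla_ua$ are bounded by $CM$. In particular $|f|\leq CM\sqrt K$ on $W$. Dividing $\int q(e^{-f}-1+f)dx=K$ by $u^{2\bf k}$ shows that $\|v(u)\|=1$ where $u^{\bf k}=0$. Taylor expansion gives, in $L^2(dx)$ and uniformly for bounded $r_n(w)$,
\begin{equation}\label{eq:three}
\theta_n(w)=\sqrt n\{\xi(p_w)-\xi(q)\}+o(1)=\sqrt n\,(p_w-q)/\sqrt q+o(1).
\end{equation}
The same expansion and compactness give, on all of $W$,
\begin{equation}\label{eq:comp}
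C^{-1}K(w)\leq\|\xi(p_w)-\xi(q)\|^2\leq CK(w),\qquad\|\theta_n(w)\|\leq Cr_n(w).
\end{equation}

\begin{Lemma}\label{L:cone}
There is a nonzero measure $\mu$ on $\HH$, with support $\Theta$, that has the following properties.\\
(1) For every bounded Lipschitz function $F$ with bounded support,
\[
c_n\int F\bigl(\sqrt n\{\xi(p_w)-\xi(q)\}\bigr)\varphi(w)dw\to\int F\,d\mu .
\]
(2) In polar coordinates $\theta=rv$, we have $\mu(d\theta)=r^{2\lambda-1}dr\,\sigma(dv)$, where $\sigma$ is finite. The support $\Sigma$ of $\sigma$ is a compact set of unit vectors on which the isonormal Gaussian process has continuous paths.\\
(3) A $1$-separated subset of $\Theta$ has at most $C(1+R)^C$ points in any ball of radius $R$.\\
(4) Every $h\in\Theta$ is the limit of $\theta_n(w_n)$ for some $w_n\in W$ with $r_n(w_n)$ bounded.
\end{Lemma}
\noindent(Proof) Let $F(u)$ be a monomial. The substitution $u_j=e^{-y_j}$ turns $\int_{u^{2\bf k}\leq t}Fu^{\bf h}du$ into a tail probability of a sum of independent exponential variables. It therefore equals $(c_F+o(1))t^\lambda(\log1/t)^{m-1}$ as $t\to0$, with $c_F\geq0$. Polynomial approximation extends this to continuous $F$. Hence the image of $c_nu^{\bf h}b(u)du$ under $u\mapsto(r_n,u)$ converges vaguely to $r^{2\lambda-1}dr\,\tilde\sigma(du)$. Here $\tilde\sigma$ is a finite measure on $\{u^{\bf k}=0\}$, nonzero in at least one cube. The same calculation gives
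\begin{equation}\label{eq:growth}
c_n\int_{r_n\leq R}\varphi(w)dw\leq CR^{2\lambda}\qquad(R\geq1).
\end{equation}
Let $\sigma$ be the sum over the cubes of the images of $\tilde\sigma$ under $v$. Then (1) and (4) follow from eqs.~(\ref{eq:three}) and (\ref{eq:comp}). Since $v$ is Lipschitz, $\Sigma$ has polynomial covering numbers, and Dudley's entropy bound gives (2).

For (3), put $\Psi(w,w')=\theta_1(w)-\theta_1(w')$ and fix a point of $W\times W$. The germs of $\Psi\cdot e$, $e\in\HH$, generate an ideal in the Noetherian ring of holomorphic germs at that point. Finitely many of them, say $\Psi_1,\dots,\Psi_J$, generate this ideal. We use Cartan's theorem with bounds \cite[Section II.D]{GR}: a bounded holomorphic function $G$ on a fixed neighborhood, whose germ lies in the ideal, equals $\sum G_j\Psi_j$ on a fixed smaller polydisc, with $|G_j|\leq C\sup|G|$. Applying it to $\Psi\cdot e$ for all unit vectors $e$ gives $\|\Psi\|\leq C\sum_j|\Psi_j|$ near the point. By compactness there is a projection $P$ of finite rank with $\|\Psi\|\leq C\|P\Psi\|$ on $W\times W$. By (4), $\|\theta-\theta'\|\leq C\|P(\theta-\theta')\|$ on $\Theta$. A volume comparison in the range of $P$ gives (3). (Q.E.D.)

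\vskip3mm
We call $\mu=\mu_q$ the {\it cone measure} at $q$. The cone $\Theta=\Theta_q$ need not be convex, and its span may have infinite dimension.

\section{Local Risks}

In this section we define how procedures are compared, and we derive the limit of the comparison.

\subsection{Learning Methods and Criteria}

\noindent{\bf Definition.} A sequence of densities $q_n$ is a {\it local sequence} at $q\in\MM$ with {\it direction} $h\in\HH$ if $\sqrt n(q_n-q)/\sqrt q\to h$ in $L^2(dx)$. It need not lie in $\MM$. A {\it learning method} $\hat p$ is a measurable rule that assigns a density to $X_1,\dots,X_n$. A {\it criterion} $\Gamma$ is a measurable rule that assigns a real number. When the samples are taken from $q_n$, the error of $\Gamma$ is
\[
{\cal E}_n(\Gamma)=n\Bigl\{\Gamma+\frac1n\sum_i\log q_n(X_i)-D(q_n\|p^*)\Bigr\}.
\]
The {\it local risks} are
\begin{equation}\label{eq:risk}
\begin{split}
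R(\hat p;q_n)&=\lim_{J\to\infty}\limsup_{n\to\infty}\EE[\min\{nD(q_n\|\hat p),J\}],\\
R(\Gamma;q_n)&=\lim_{J\to\infty}\limsup_{n\to\infty}\EE[\min\{{\cal E}_n(\Gamma)^2,J\}].
\end{split}
\end{equation}
For the constant sequence we write $R(\,\cdot\,;q)$, and we call $R(\hat p;q)$ the {\it learning coefficient} of $\hat p$. A criterion is {\it unbiased} at $q$ if, along every local sequence at $q$, the truncation of ${\cal E}_n(\Gamma)$ to $[-J,J]$ has an expectation $b_{n,J}$ with $\lim_J\limsup_n|b_{n,J}|=0$.

\vskip3mm\noindent
{\bf Remark.} For $q_n=q$ we have ${\cal E}_n(C_vL)=n\{C_v(n)-B_g(n)\}$, so the centering is that of \cite{CV}. It removes the fluctuation of the empirical entropy, which is common to all models and cancels when models are compared. The truncation is the usual one in local asymptotic theory. If a loss converges in law, its risk is the mean of the limit.

\subsection{Gaussian Limit}

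For $h\in\HH$, let $P_h$ be the law of the Gaussian process $Y(\theta)$, $\theta\in\HH$, with mean $h\cdot\theta$ and covariance $\theta\cdot\theta'$. Its expectation is $\EE_h$. We take $Y$ continuous on $\Theta$, with $Y(rv)=rY(v)$. Define
\begin{equation}\label{eq:post}
\ell(\theta)=Y(\theta)-\frac{\|\theta\|^2}2,\quad Z(Y)=\int e^{\ell}d\mu,\quad
\av F=\frac1Z\int Fe^\ell d\mu,\quad\delta=\av\theta .
\end{equation}
Then $dP_h/dP_0=e^{\ell(h)}$. The two limit errors are
\begin{equation}\label{eq:e}
e_1(h)=h-\delta,\qquad e_2(h)=2\lambda-\frac{\|\delta\|^2}2+\ell(h)-\frac{\|h-\delta\|^2}2 .
\end{equation}
We also put $Y_n(\theta)=n^{-1/2}\sum_i\theta(X_i)/\sqrt{q(X_i)}$.

\begin{Lemma}\label{L:limit}
Along a local sequence with direction $h$, the following hold jointly in law, with $Y$ subject to $P_h$.\\
(1) $Y_n(\theta)\to Y(\theta)$ for each $\theta$, and $c_n\int\prod_i\{p_w(X_i)/q(X_i)\}\varphi\,dw\to Z$. The posterior law of $(\theta_n,r_n)$ converges, weakly and with all moments, to the law of $(\theta,\|\theta\|)$ under $\av{\;\;}$.\\
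(2) If $\Pi_n$ are random probability measures on $W$ with $\int r_n^{100}d\Pi_n=O_p(1)$, then
\[
nD\Bigl(q_n\Big\|\int p_w\,d\Pi_n\Bigr)=\frac12\Bigl\|h-\int\theta_n\,d\Pi_n\Bigr\|^2+o_p(1).
\]
(3) $nD(q_n\|p^*)\to\|e_1(h)\|^2/2$. For $\Gamma=C_vL(n)$ and $\Gamma=\WAIC(n)$, we have $n(\Gamma-L_n)\to2\lambda-\|\delta\|^2/2$ and ${\cal E}_n(\Gamma)\to e_2(h)$.
\end{Lemma}
\noindent(Proof) A local sequence is differentiable in quadratic mean. Hence, under $q$,
\begin{equation}\label{eq:LAN}
\sum_i\log\frac{q_n(X_i)}{q(X_i)}=Y_n(h)-\frac{\|h\|^2}2+o_p(1).
\end{equation}
By contiguity and Le Cam's third lemma \cite{vdV}, it suffices to prove (1) under $q$. In each cube,
\begin{equation}\label{eq:LR}
\prod_i\frac{p_w(X_i)}{q(X_i)}=\exp\{r_nY_n(v(u))-r_n^2/2\}.
\end{equation}
The functions $v(u)/\sqrt q$ are Lipschitz in $u$ with a square integrable constant. They form a Donsker class, so $Y_n(v(\cdot))$ converges in law in the supremum norm. The right side of eq.~(\ref{eq:LR}) is at most $\exp\{\sup_uY_n(v(u))^2-r_n^2/4\}$. The set $\{K>\epsilon\}$ contributes an exponentially small amount, by the uniform law of large numbers. Now (1) follows from the vague convergence in the proof of Lemma \ref{L:cone} and eq.~(\ref{eq:growth}).

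For (2) it suffices to treat nonrandom $\Pi_n$ with bounded moment. Put $\bar\theta=\int\theta_nd\Pi_n$. Suppose first that $\Pi_n$ is carried by $\{r_n\leq n^{1/20}\}$. Let $p'$ be the mixture and $l=\log(p'/q)$. Then $|l|\leq CMn^{-9/20}$, and $\sqrt{nq}\,l=\bar\theta+o(1)$ in $L^2(dx)$. From $\int q(e^l-1)dx=0$ we get $-n\int ql\,dx=\|\bar\theta\|^2/2+o(1)$. Also $nD(q_n\|q)\to\|h\|^2/2$, because $(1+y)\log(1+y)-y$ lies between $0$ and $y^2$ and is equivalent to $y^2/2$ at zero. Therefore
\[
nD(q_n\|p')=nD(q_n\|q)-n\int ql\,dx-n\int(q_n-q)l\,dx=\frac{\|h-\bar\theta\|^2}2+o(1).
\]
In general the mixture is $(1-\eta)p'+\eta p''$, with $p'$ as above and $\eta=O(n^{-5})$. Its logarithm differs from $\log p'$ by at most $2\eta+4(\eta p''/p')^{1/4}$. By the Cauchy-Schwarz inequality,
\[
\int q_n(p''/p')^{1/4}dx\leq\Bigl(\int\frac{q_n^2}q\,dx\Bigr)^{1/2}\Bigl(\int\frac{q^2}{p'}\,dx\Bigr)^{1/4}=O(1).
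\]
Thus $p''$ changes the divergence by $O(n^{-5/4})$. By eq.~(\ref{eq:comp}) it changes $\bar\theta$ by $o(1)$. This proves (2).

The first claim of (3) follows from (1) and (2). By (F1) and contiguity, $n(\Gamma-L_n)=2\lambda-nD(q\|p^*)+o_p(1)$ under $q_n$. The expansion just proved, applied to the constant sequence, and eq.~(\ref{eq:LAN}) give the other claims. (Q.E.D.)

\vskip3mm
The next lemma is a version of Le Cam's representation theorem. We prove it because a learning method may output any density.

\begin{Lemma}\label{L:rep}
(1) If $R(\hat p;q)<\infty$, there is an $\HH$ valued $g(Y)\in L^2(P_0)$ such that $R(\hat p;q_n)\geq\EE_h\|e_1(h)-g\|^2/2$ for every local sequence, where $h$ is its direction.\\
(2) If $R(\Gamma;q)<\infty$, there is a real $g(Y)\in L^2(P_0)$ such that $R(\Gamma;q_n)\geq\EE_h(e_2(h)-g)^2$ for every local sequence. If $\Gamma$ is unbiased at $q$, then also $\EE_h[e_2(h)-g]=0$.
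\end{Lemma}
\noindent(Proof) (1) Take an orthonormal basis $\sqrt q\,u_j$ of $\HH$ with each $u_j$ bounded, and put $z_{nj}=\sqrt n\int u_j\hat p\,dx$. Under $q$, $nD(q\|\hat p)$ is tight, so $\int|\hat p-q|dx=O_p(n^{-1/2})$ by Pinsker's inequality. Hence the sequences $(z_{nj})_j$ and $(Y_n(\sqrt q\,u_j))_j$ converge jointly in law, along one subsequence, to a pair $(z,Y)$. Under any local sequence they converge along the same subsequence, and the limit law is multiplied by $e^{\ell(h)}$.

For bounded $y$ we have $D(q_n\|\hat p)\geq\int q_ny\,dx-\int\hat p\,(e^y-1)dx$. Taking for $y$ a finite sum $n^{-1/2}\sum_jb_ju_j$ gives
\[
nD(q_n\|\hat p)\geq\sum_j\{b_j(h_j-z_{nj})-b_j^2/2\}+o_p(1),
\]
where $h_j$ are the coordinates of $h$. Maximize over finitely many $(b_j)$, pass to the limit, and use monotone convergence. This yields $R(\hat p;q_n)\geq\EE_h\|h-z\|^2/2$. In particular $\EE_0\|z\|^2<\infty$. Since $e^{\ell(h)}$ is a function of $Y$, the conditional mean $\EE_h[z|Y]$ does not depend on $h$. Jensen's inequality proves (1) with $g=\EE_0[z|Y]-\delta$.

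(2) Put $z_n=n\{C_vL(n)-\Gamma\}$, so that ${\cal E}_n(\Gamma)={\cal E}_n(C_vL)-z_n$. This statistic is tight under $q$. As in (1), ${\cal E}_n(\Gamma)\to e_2(h)-z$ along one subsequence for all local sequences, and $\EE_0z^2<\infty$. Both claims hold with $g=\EE_0[z|Y]$. (Q.E.D.)

\subsection{Submodels}

\noindent{\bf Definition.} A {\it submodel} of dimension $k$ is a family $S=\{q_t;t\in U\}\subset\MM$, where $U\subset\RR^k$ is bounded and open, $t\mapsto\xi(q_t)$ is a $C^1$ embedding into $L^2(dx)$, and $\lambda$ is constant on $S$. Subsets of $S$ are measured by the Lebesgue measure of $U$. For $k=0$, $S$ is one point of measure one. Let $T$ be the tangent space of $\xi(S)$ at $\xi(q)$. The point $q\in S$ is {\it generic} if $\mu_q$ is invariant under translation by $T$.

\begin{Lemma}\label{L:generic}
Almost every point of a submodel is generic.
\end{Lemma}
\noindent(Proof) We use a density point argument of the kind familiar for tangent measures \cite{Preiss}. Choose countably many bounded Lipschitz functions $F_i$ of bounded support that determine the measures finite on bounded sets. The functions
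\[
I_{ni}(t)=\int F_i\bigl(\sqrt n\{\xi(p_w)-\xi(q_t)\}\bigr)\varphi(w)dw
\]
are continuous in $t$. By Lemma \ref{L:cone} (1), $m$ and $\mu_{q_t}$ are Borel functions of $t$. By Egorov's theorem, almost all of $U$ is covered by countably many compact sets $A$ on which $m$ is constant and $c_nI_{ni}$ converges uniformly for each $i$. The limits are then continuous on $A$.

Let $t\in A$ be a Lebesgue density point and $\tau\in T$. There are $t_n\in A$ with $t_n\to t$ and
\begin{equation}\label{eq:tn}
\sqrt n\{\xi(q_{t_n})-\xi(q_t)\}\to\tau .
\end{equation}
By uniform convergence, $c_nI_{ni}(t_n)\to\int F_i(\theta)\mu_{q_t}(d\theta)$. By Lemma \ref{L:cone} (1) at $q_t$, the same sequence tends to $\int F_i(\theta-\tau)\mu_{q_t}(d\theta)$. Hence $q_t$ is generic. (Q.E.D.)

\vskip3mm
At a generic point, write $\theta=\theta_\parallel+\theta_\perp$ with $\theta_\parallel\in T$ and $\theta_\perp\perp T$. Translation invariance and homogeneity give
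\begin{equation}\label{eq:product}
\mu=d\theta_\parallel\otimes\mu_\perp,\qquad\mu_\perp(aE)=a^{2\kappa}\mu_\perp(E),\qquad\kappa=\lambda-\frac k2\geq0 .
\end{equation}
The support of $\mu_\perp$ is $\Theta_\perp=\Theta\cap T^\perp$. If $\kappa=0$, then $\mu_\perp$ is an atom at the origin. Otherwise it has properties (2) and (3) of Lemma \ref{L:cone}, with $\kappa$ in place of $\lambda$.

The process $Y$ splits into a vector $Y_\parallel\in T$, subject to ${\cal N}(h_\parallel,I)$, and an independent process $Y_\perp$. Under the posterior, $\theta_\parallel$ is subject to ${\cal N}(Y_\parallel,I)$ and is independent of $\theta_\perp$. Consequently, for $s=1,2$,
\begin{equation}\label{eq:split}
e_s=e_s^\parallel+e_s^\perp,\qquad e_1^\parallel=h_\parallel-Y_\parallel,\qquad e_2^\parallel=k-\|Y_\parallel-h_\parallel\|^2,
\end{equation}
where $e_s^\perp$ is given by eq.~(\ref{eq:e}) for $(\mu_\perp,\kappa,Y_\perp,h_\perp)$.

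\section{Main Results}

We first construct improvements in the Gaussian problem above the thresholds. We next show that there are none at or below them. Then we return to finite samples.

In Lemmas \ref{L:stein} to \ref{L:adm}, $\mu$ is any measure having properties (2) and (3) of Lemma \ref{L:cone} with an exponent $\kappa>0$. We use eqs.~(\ref{eq:post}) and (\ref{eq:e}) with $\kappa$ in place of $\lambda$, and write $r=\|\theta\|$, $\Phi=\log\{Z(Y)/Z(0)\}$, and
\begin{equation}\label{eq:Delta}
\Delta_h(g)=\EE_h\|e_s(h)-g\|^2-\EE_h\|e_s(h)\|^2 .
\end{equation}
The case $s=1$ is prediction, and $s=2$ is estimation of the error.

\subsection{Stein Identity on a Cone}

Partial integration in $r$ gives, for $F$ and $r\partial_rF$ of polynomial growth,
\begin{equation}\label{eq:radial}
\av{(r^2-Y(\theta)-2\kappa)F}=\av{r\partial_rF}.
\end{equation}
The case $F=1$ is the identity behind eq.~(\ref{eq:sum}) \cite{States}. It shows that $\av{e_2(\theta)}=0$, and clearly $\av{e_1(\theta)}=0$. Put $Y^*=\sup_\Sigma|Y|$, which has Gaussian tails. Taking powers of $r$ for $F$ gives
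\begin{equation}\label{eq:moment}
\|\delta\|\leq\av{r^2}^{1/2}\leq Y^*+\sqrt{2\kappa},\qquad\av{r^j}\leq C_j(1+Y^*)^j .
\end{equation}
We now combine eq.~(\ref{eq:radial}) with Stein's partial integration \cite{Stein81}.

\begin{Lemma}\label{L:stein}
Let $\alpha(r)$ be absolutely continuous with $\alpha$ and $r\alpha'$ bounded. Let $F$ be $C^1$ with $F$ and $F'$ bounded. For every $h\in\HH$,
\[
\EE_h\bigl[F(\Phi)\av{\alpha\theta}\cdot(\delta-h)\bigr]
=\EE_h\bigl[F(\Phi)\av{2\kappa\alpha+r\alpha'}+F'(\Phi)\av{\alpha\theta}\cdot\delta\bigr].
\]
\end{Lemma}
\noindent(Proof) Fix $\theta$. When $Y$ is shifted in the direction $\theta$, the derivative of $\Phi$ is $\theta\cdot\delta$ and that of $\ell(\theta)$ is $r^2$. Gaussian partial integration gives
\[
\EE_h\Bigl[(Y(\theta)-h\cdot\theta)F\frac{e^{\ell(\theta)}}Z\Bigr]
=\EE_h\Bigl[\{F(r^2-\theta\cdot\delta)+F'\,\theta\cdot\delta\}\frac{e^{\ell(\theta)}}Z\Bigr].
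\]
All terms are integrable because $1/Z\leq Ce^{Y^*}$. Multiply by $\alpha(r)$ and integrate over $\mu$, which is permitted by eq.~(\ref{eq:moment}). Then replace $\av{\alpha(r^2-Y(\theta))}$ by $\av{2\kappa\alpha+r\alpha'}$ using eq.~(\ref{eq:radial}). (Q.E.D.)

\vskip3mm
Expanding the squares in eq.~(\ref{eq:e}) gives
\begin{equation}\label{eq:e2}
e_2(h)=2\kappa-\delta\cdot(\delta-h)+Y(h)-\|h\|^2 .
\end{equation}
The case $\alpha=F=1$ of the lemma therefore shows that
\begin{equation}\label{eq:unbiased}
\EE_h[e_2(h)]=0,\qquad\EE_0\|\delta\|^2=2\kappa .
\end{equation}
Applied to $\mu_q$, the second equality recovers $R(p^*;q)=\lambda$.

Fix a smooth function $\omega$ on $\RR$, with $\omega,\omega',\omega''$ bounded, such that $\omega(y)=1/(1+y)$ for $y\geq-1/2$.

\begin{Lemma}\label{L:improve}
(1) Let $s=1$ and $\kappa>1$. Put $\alpha(r)=\min\{1,2(\kappa-1)/r^2\}$ and $g=-\av{\alpha\theta}$. Then $\Delta_h(g)<0$ for all $h\in\HH$, and
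\[
\Delta_0(g)\leq-4(\kappa-1)^2/\EE_0\av{r^2}.
\]
(2) Let $s=2$ and $\kappa>2$. Put $g=2(\kappa-2)b^{-1}\omega(\Phi/b)$. For all sufficiently large $b$,
\begin{equation}\label{eq:gain2}
\Delta_h(g)\leq-\frac{2(\kappa-2)^2}{(b+\|h\|^2/2)^2}\qquad\mbox{for every }h\in\Theta .
\end{equation}
\end{Lemma}
\noindent(Proof) (1) Put $c=2(\kappa-1)$. By Lemma \ref{L:stein} with $F=1$ and by $\|\av{\alpha\theta}\|^2\leq\av{\alpha^2r^2}$,
\[
-\Delta_h(g)\geq\EE_h\av{4\kappa\alpha+2r\alpha'-\alpha^2r^2}.
\]
The function in the bracket is $c^2/r^2$ for $r^2>c$ and $4\kappa-r^2$ for $r^2<c$. It is at least $\chi(r^2)$, where $\chi(y)=c^2/y$ for $y\geq c$ and $\chi(y)=2c-y$ for $y\leq c$. Since $\chi$ is positive and convex, $-\Delta_h(g)\geq\chi(\EE_h\av{r^2})>0$. Finally $\EE_0\av{r^2}\geq2\kappa>c$ by eq.~(\ref{eq:unbiased}).

(2) Put $c=2(\kappa-2)$ and write $g=F(\Phi)$. Gaussian partial integration in the direction $h$ gives $\EE_h[(Y(h)-\|h\|^2)F]=\EE_h[F'\delta\cdot h]$. Using eq.~(\ref{eq:e2}), and Lemma \ref{L:stein} with $\alpha=1$ first for $F$ and then for $F'$, we obtain
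\[
\EE_h[Fe_2(h)]=-\EE_h[F'\,\delta\cdot(\delta-h)]=-\EE_h[2\kappa F'+F''\|\delta\|^2].
\]
Hence
\begin{equation}\label{eq:diffineq}
\Delta_h(g)=\EE_h\bigl[F^2+4\kappa F'+2F''\|\delta\|^2\bigr].
\end{equation}
Put $\Lambda=b+\|h\|^2/2$. All estimates below are uniform in $h\in\Theta$ as $b\to\infty$. Let $E$ be the event $\sup_{v\in\Sigma}|Y(v)-h\cdot v|\leq\Lambda^{1/4}$. The integrand in eq.~(\ref{eq:diffineq}) is at most $C(1+\|\delta\|^2)$. By the Gaussian tail bound and eq.~(\ref{eq:moment}), the complement of $E$ contributes $o(\Lambda^{-2})$.

On $E$ we have $Y^*\leq\|h\|+\Lambda^{1/4}$. Thus $\|\delta\|^2\leq(2+o(1))\Lambda$. Since $Z\leq C(1+Y^*)^{2\kappa}\exp(Y^{*2}/2)$, also $\Phi\leq\|h\|^2/2+o(\Lambda)$.

For a lower bound, fix $0<\epsilon<1$. The ball with center $h$ and radius $\epsilon(1+\|h\|)$ has measure at least $c_\epsilon>0$. This follows from homogeneity, since $h/(1+\|h\|)$ lies in a compact subset of the support of $\mu$. On this ball,
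\[
\ell(\theta)\geq\frac{\|h\|^2}2-\frac{\epsilon^2(1+\|h\|)^2}2-(1+2\|h\|)\Lambda^{1/4}.
\]
As $\epsilon$ is arbitrary, $\Phi=\|h\|^2/2+o(\Lambda)$ on $E$. In particular $\Phi\geq-b/2$, so that $F=c/(b+\Phi)$. The integrand on $E$ is then
\[
\frac c{(b+\Phi)^2}\Bigl(c-4\kappa+\frac{4\|\delta\|^2}{b+\Phi}\Bigr)
\leq\frac{c\,(c-4\kappa+8+o(1))}{\Lambda^2}=-\frac{c^2+o(1)}{\Lambda^2}.
\]
This proves eq.~(\ref{eq:gain2}). (Q.E.D.)

\subsection{Posterior Replicas}

For the converse we average the risk over a truncated prior, as in Blyth's method \cite{Blyth}. We estimate the average through independent posterior samples, a device related to Eaton's \cite{Eaton}.

Let $Q$ be the $\sigma$-finite measure under which $Y$ has the measure $Z\,dP_0$ and, given $Y$, the replicas $\theta_0,\dots,\theta_4$ are independent posterior samples. Each pair $(\theta_a,Y)$ then has the measure $\mu(d\theta)P_\theta(dY)$. The bracket $\av{\;\;}$ now averages all replicas. Write $\ell_a=\ell(\theta_a)$, $r_a=\|\theta_a\|$, and
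\[
\varrho=1+\max_{a,b}\{\|\theta_a-\theta_b\|+|\ell_a-\ell_b|\}.
\]
The next bound has no logarithmic factor, which is needed at the critical values of $\kappa$.

\begin{Lemma}\label{L:replica}
For $R\geq1$, $\displaystyle\int_{\min_ar_a\leq R}\varrho^8\,dQ\leq CR^{2\kappa}$.
\end{Lemma}
\noindent(Proof) By exchangeability and the triangle inequality, it suffices to integrate $\varrho_{01}^8$ over $\{r_0\leq R\}$, where $\varrho_{01}=1+\|\theta_0-\theta_1\|+|\ell_0-\ell_1|$. Take a maximal $1$-separated set $\{z_i\}$ in $\Theta$ and a Borel partition of $\Theta$ into cells $B_i$ within distance one of $z_i$. Put $\mu_i=\mu(B_i)$, $Z_i=\int_{B_i}e^\ell d\mu$, $d_{ij}=\|z_i-z_j\|$, and $A_{ij}=\{\theta_0\in B_i,\theta_1\in B_j\}$. Cells of measure zero are ignored.

We first use a test between two cells, as in \cite{LeCam}. For $d_{ij}\geq2$, let $E=\{\ell(z_j)>\ell(z_i)\}$. Both $P_\theta(E)$ for $\theta\in B_i$ and $P_\theta(E^c)$ for $\theta\in B_j$ are at most $\exp\{-(d_{ij}/2-1)^2/2\}$. Therefore, for all $i,j$,
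\[
Q(A_{ij})=\EE_0[Z_iZ_j/Z]\leq\EE_0[\min(Z_i,Z_j)]\leq C(\mu_i+\mu_j)e^{-d_{ij}^2/16}.
\]
Next, Jensen's inequality gives $1/Z_i\leq\mu_i^{-2}\int_{B_i}e^{-\ell}d\mu$. For $\theta,\eta\in B_i$ we have $\EE_\theta[e^{\ell(\theta)-\ell(\eta)}]=e^{\|\theta-\eta\|^2}\leq e^4$. Hence, for $y>0$,
\[
Q(A_{ij},\ \ell_1\leq\ell_0-y)\leq e^{-y}\mu_j\int_{B_i}\EE_\theta\bigl[e^{\ell(\theta)}/Z_i\bigr]\mu(d\theta)\leq e^{4-y}\mu_j .
\]
The same bound holds with the replicas exchanged and $\mu_i$ in place of $\mu_j$. The geometric mean of the two estimates is
\[
Q(A_{ij},\ |\ell_0-\ell_1|\geq y)\leq C(\mu_i+\mu_j)e^{-y/2-d_{ij}^2/32}.
\]
It follows that $\int_{A_{ij}}\varrho_{01}^8dQ\leq C(\mu_i+\mu_j)e^{-d_{ij}^2/40}$.

We sum over all $j$ and over those $i$ with $\|z_i\|\leq R+1$. By Lemma \ref{L:cone} (3), $\sup_j\sum_ie^{-d_{ij}^2/80}<\infty$. The terms with $\mu_i$ therefore sum to at most $C\mu(r\leq R+2)$. Since $d_{ij}\geq\|z_j\|-R-1$, the terms with $\mu_j$ sum to at most $C\int\exp\{-(r-R-2)_+^2/80\}d\mu$. Both are $O(R^{2\kappa})$. (Q.E.D.)

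\begin{Lemma}\label{L:adm}
Let $s\in\{1,2\}$ and $\kappa\leq s$. If $\Delta_h(g)\leq0$ for all $h\in\Theta$, then $g=0$ almost surely.
\end{Lemma}
\noindent(Proof) Take a smooth $\psi$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[4,\infty)$. For $R\geq1$ put
\[
G(\theta)=\psi(r^2/R^2),\qquad E_R=\{\min_ar_a\leq2R,\ \max_ar_a\geq R\}.
\]
The gradient of $G$ is $O(R^{-1})$, and its Hessian is $O(R^{-2})$ in operator norm. We claim that
\begin{equation}\label{eq:key}
\|\av{G(\theta)e_s(\theta)}\|\leq CR^{-s}\av{\varrho^41_{E_R}}.
\end{equation}
For $s=1$, we have $2\av{Ge_1}=\av{(G(\theta_0)-G(\theta_1))(\theta_0-\theta_1)}$. The integrand vanishes outside $E_R$, and the claim follows.

Let $s=2$. Since $\av{e_2}=0$, the value $e_2(\theta_0)$ is the average over $\theta_1,\theta_2$ of
\[
\tilde e=\ell_0-\ell_1-\frac12(\theta_0-\theta_1)\cdot(\theta_0+\theta_1-2\theta_2),\qquad|\tilde e|\leq2\varrho^2 .
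\]
Apply eq.~(\ref{eq:radial}) to $F=e_2$. Here $r^2-Y(\theta)=r^2/2-\ell$ and $r\partial_re_2=Y(\theta)-r^2-\theta\cdot(\theta-\delta)$. We obtain
\begin{equation}\label{eq:cancel}
\av{r^2e_2}=2\av{(\ell_0-\ell_3)\tilde e}-4\kappa-\av{\|\theta_0-\theta_1\|^2}.
\end{equation}
The right side is the average of a function of $\theta_0,\dots,\theta_3$ that is bounded by $C\varrho^3$. It contains no factor $r$, and this cancellation gives the second power of $R$. Indeed, Taylor expansion at $\theta_4$ gives
\[
G(\theta_0)=G(\theta_4)+R^{-2}\psi'(r_4^2/R^2)(r_0^2-r_4^2)+\zeta,\qquad|\zeta|\leq CR^{-2}\varrho^21_{E_R}.
\]
Multiply by $e_2(\theta_0)$ and average. The terms that depend only on $\theta_4$ vanish, so
\[
\av{Ge_2}=R^{-2}\av{\psi'(r_4^2/R^2)}\av{r^2e_2}+\av{\zeta\tilde e}.
\]
The factor $\psi'(r_4^2/R^2)$ vanishes outside $E_R$. Together with eq.~(\ref{eq:cancel}), this proves eq.~(\ref{eq:key}).

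Put $I(R)=\int_{r\leq R}\EE_\theta\|g\|^2\mu(d\theta)$. The hypothesis says that $\EE_\theta\|g\|^2\leq2\EE_\theta[g\cdot e_s(\theta)]$ on $\Theta$. In particular $\EE_\theta\|g\|^2\leq4\EE_\theta\|e_s(\theta)\|^2$, and Lemma \ref{L:replica} gives $I(R)\leq CR^{2\kappa}$. Integrate the hypothesis against $G\,d\mu$. By eq.~(\ref{eq:key}), the Cauchy-Schwarz inequality, and Lemma \ref{L:replica},
\begin{equation}\label{eq:iterate}
I(R)\leq2\int g\cdot\av{Ge_s}\,Z\,dP_0\leq CR^{\kappa-s}\Bigl(\int_{E_R}\|g\|^2dQ\Bigr)^{1/2}.
\end{equation}
We use this bound twice, as is usual in Liouville theorems at a critical exponent \cite{MP}. The last integral is at most $5I(2R)$, and $\kappa\leq s$. Hence $I(R)\leq C_1I(2R)^{1/2}$ with some $C_1\geq1$, and iteration gives $I(R)\leq C_1^2I(2^jR)^{2^{-j}}$. Since $I$ grows polynomially, letting $j\to\infty$ yields $I(R)\leq C_1^2$. Thus $\int\|g\|^2dQ<\infty$. Now $1_{E_R}\to0$ pointwise, so the right side of eq.~(\ref{eq:iterate}) tends to zero as $R\to\infty$. Since $I$ is nondecreasing, $I=0$. (Q.E.D.)

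\vskip3mm
We return to the cone measure $\mu_q$ and remove the tangential variables.

\begin{Lemma}\label{L:tangent}
Let $q$ be a generic point of a submodel with $\kappa=\lambda-k/2\leq s$. If $\Delta_h(g)\leq0$ for all $h\in\Theta_q$, then $\sup_{\tau\in T}\Delta_\tau(g)=0$.
\end{Lemma}
\noindent(Proof) Suppose that $\Delta_\tau(g)\leq-\epsilon<0$ on $T$. Fix $\eta\in\Theta_\perp$, and let $h=\tau+\eta$ with $\tau$ subject to ${\cal N}(0,aI)$ on $T$. Then $(\tau,Y_\parallel)$ is independent of $Y_\perp$. By eq.~(\ref{eq:split}), the average of $\Delta_h(g)$ is
\[
\EE\bigl[\|g\|^2-2g\cdot e_s^\perp\bigr]-2\EE\bigl[g\cdot\EE[e_s^\parallel|Y_\parallel]\bigr].
\]
We have $\EE\|g\|^2\leq4\EE\|e_s\|^2$, which does not depend on $a$. Given $Y_\parallel$, the vector $Y_\parallel-\tau$ is normal with mean $Y_\parallel/(1+a)$ and covariance $aI/(1+a)$. Hence $\EE[e_s^\parallel|Y_\parallel]\to0$ in $L^2$ as $a\to\infty$, and the last term tends to zero.

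Let $g_a(Y_\perp)$ be the average of $g$ over $Y_\parallel$, projected onto $T^\perp$ if $s=1$. It does not depend on $\eta$. By Jensen's inequality, the risk differences for $\mu_\perp$ satisfy
\[
\limsup_{a\to\infty}\Delta^\perp_\eta(g_a)\leq0\quad(\eta\in\Theta_\perp),\qquad\limsup_{a\to\infty}\Delta_0^\perp(g_a)\leq-\epsilon .
\]
The $g_a$ are bounded in $L^2(P_0)$, so a subsequence converges weakly to some $\bar g$. Each $\Delta_\eta^\perp$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(P_0)$. It is therefore weakly lower semicontinuous. Thus $\Delta^\perp_\eta(\bar g)\leq0$ on $\Theta_\perp$ and $\Delta^\perp_0(\bar g)\leq-\epsilon$. If $\kappa>0$, this contradicts Lemma \ref{L:adm}. If $\kappa=0$, it is impossible because $e_s^\perp(0)=0$. (Q.E.D.)

\subsection{Admissibility of Bayes Prediction}

Let $S$ be a submodel and $A\subset S$ a nonempty compact set of generic points. By Lemma \ref{L:generic}, $S\setminus A$ can be given arbitrarily small measure. Let $S_0$ be a compact neighborhood of $A$ in $S$.

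\vskip3mm\noindent
{\bf Definition.} Put $\bar\xi=\EE_w[\xi(p_w)]$, and let $\hat q\in S_0$ be a measurable minimizer of $\|\bar\xi-\xi(\hat q)\|$. Define
\begin{equation}\label{eq:lambdahat}
\hat\lambda=\frac n2\WAIC(n)+\frac12\sum_i\log\hat q(X_i)+\frac n4\|\bar\xi-\xi(\hat q)\|^2,
\end{equation}
\[
\alpha_w=\min\Bigl\{1,\ \frac{(2\hat\lambda-k-2)_+}{n\,{\rm dist}(\xi(p_w),\xi(S_0))^2}\Bigr\},
\]
where $0/0=0$. Let $\Omega_n$ be the event ${\rm dist}(\bar\xi,\xi(A))\leq n^{-1/4}$. The {\it shrinkage predictive distribution} is
\begin{equation}\label{eq:JS}
p^\dagger=\EE_w[(1-\alpha_w)p_w+\alpha_w\hat q\,]
\end{equation}
on $\Omega_n$, and $p^\dagger=p^*$ otherwise.

\vskip3mm
In other words, the James-Stein rule is applied to each posterior sample before averaging, with $2\hat\lambda-k$ in place of the dimension.

\begin{Theorem}\label{T:pred}
Let $S$ be a submodel of dimension $k$, and $\kappa=\lambda-k/2$.\\
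(1) Let $\kappa\leq1$. Suppose that a learning method satisfies $R(\hat p;q_n)\leq R(p^*;q_n)$ for every $q\in S$ and every local sequence in $\MM$ with direction in $\Theta_q$. Then $R(\hat p;q)=\lambda$ for almost every $q\in S$.\\
(2) Let $\kappa>1$. Then $R(p^\dagger;q_n)\leq R(p^*;q_n)$ for every $q\in\MM$ and every local sequence at $q$, realizable or not. If $q\in A$, the inequality is always strict, and
\begin{equation}\label{eq:coefficient}
R(p^\dagger;q)\leq\lambda-\frac{(\kappa-1)^2}{\lambda+\nu-k}.
\end{equation}
\end{Theorem}
\noindent(Proof) (1) By hypothesis $R(\hat p;q)\leq R(p^*;q)=\lambda$ on $S$. Suppose that the inequality is strict on a set of positive measure. Then there are numbers $a<a'$ and a set of positive measure on which
\[
R(\hat p;q_t)\leq a<a'\leq R(p^*;q_t).
\]
Let $R_{n,J}(t)$ be the truncated expectation in eq.~(\ref{eq:risk}) under $q_t$. On this set $\limsup_nR_{n,J}(t)\leq a$ for every integer $J$. By Egorov's theorem, it has a subset $A'$ of positive measure such that
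\[
\limsup_{n\to\infty}\ \sup_{t\in A'}R_{n,J}(t)\leq a\qquad\mbox{for every }J.
\]
Choose a generic density point $t\in A'$, and put $q=q_t$. For each $\tau\in T$ take $t_n\in A'$ as in eq.~(\ref{eq:tn}). By eqs.~(\ref{eq:three}) and (\ref{eq:comp}), $q_{t_n}$ is a local sequence with direction $\tau$. Along it, the risk of $\hat p$ is at most $a$. The risk of $p^*$ is at least $a'$, because by eq.~(\ref{eq:split}) it does not depend on $\tau$.

Let $g$ be given by Lemma \ref{L:rep}. By Lemma \ref{L:limit} (3), $\Delta_\tau(g)\leq a-a'$ for all $\tau\in T$. By Lemma \ref{L:cone} (4) and eq.~(\ref{eq:three}), every $h\in\Theta_q$ is the direction of a local sequence in $\MM$, so the hypothesis gives $\Delta_h(g)\leq0$. This contradicts Lemma \ref{L:tangent} with $s=1$.

(2) Along a local sequence at $q$, Lemma \ref{L:limit} (1) and eqs.~(\ref{eq:three}) and (\ref{eq:comp}) give $\sqrt n\{\bar\xi-\xi(q)\}\to\delta$. If $q\notin A$, the probability of $\Omega_n$ tends to zero, and the two risks are equal.

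Let $q\in A$. Then the probability of $\Omega_n$ tends to one. Near $\xi(q)$, the set $\xi(S_0)$ is a $C^1$ manifold with tangent space $T$. Hence
\[
\sqrt n\{\xi(\hat q)-\xi(q)\}\to\delta_\parallel=Y_\parallel,\qquad
\sqrt n\,{\rm dist}(\xi(p_w),\xi(S_0))=\|\theta_n(w)_\perp\|+o(1),
\]
the latter uniformly for bounded $r_n(w)$. The process $Y_n$ is asymptotically equicontinuous on the union of $\{rv(u);r\leq R\}$ and a ball of $T$, since these correspond to Donsker classes. As $\hat q\in\MM$, eq.~(\ref{eq:LR}) gives
\begin{equation}\label{eq:sub}
\sum_i\log\frac{\hat q(X_i)}{q(X_i)}\to\ell(Y_\parallel)=\frac{\|Y_\parallel\|^2}2 .
\end{equation}
By Lemma \ref{L:limit} (3), it follows that
\begin{equation}\label{eq:consistent}
\hat\lambda\to\lambda-\frac{\|\delta\|^2}4+\frac{\|Y_\parallel\|^2}4+\frac{\|\delta_\perp\|^2}4=\lambda .
\end{equation}
Thus $\alpha_w$ converges to the function $\alpha(\|\theta_\perp\|)$ of Lemma \ref{L:improve} (1). The density $p^\dagger$ is a mixture to which Lemma \ref{L:limit} (2) applies. Its mean local parameter tends to
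\[
\av{(1-\alpha)\theta}+\av\alpha Y_\parallel=\delta-\av{\alpha\theta_\perp},
\]
where we used the posterior independence of $\theta_\parallel$ and $\theta_\perp$. Therefore
\[
R(p^\dagger;q_n)-R(p^*;q_n)=\frac12\Delta^\perp_{h_\perp}(-\av{\alpha\theta_\perp}),
\]
which is negative by Lemma \ref{L:improve} (1). By (F3), $\EE_0\av{\|\theta\|^2}=2(\lambda+\nu)$, while $\EE_0\av{\|\theta_\parallel\|^2}=2k$. Hence $\EE_0\av{\|\theta_\perp\|^2}=2(\lambda+\nu-k)$, and the same lemma gives eq.~(\ref{eq:coefficient}). (Q.E.D.)

\vskip3mm\noindent
{\bf Remark.} The truncation can be removed from eq.~(\ref{eq:coefficient}). For $q\in A$ we have $\|\xi(\hat q)-\xi(q)\|\leq2\|\bar\xi-\xi(q)\|$. Convexity and eq.~(\ref{eq:comp}) then give $D(q\|p^\dagger)\leq C\EE_w[K(w)]$. By (F3), $n\EE[D(q\|p^\dagger)]$ converges to $R(p^\dagger;q)$.

\subsection{Admissibility of Cross-validation and WAIC}

We keep the notation of the previous subsection.

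\vskip3mm\noindent
{\bf Definition.} The normalized log Bayes factor against the submodel is
\[
\Phi_n=\log\frac{\int\prod_i\{p_w(X_i)/\hat q(X_i)\}\,\varphi(w)dw}{\int\exp\{-n\|\xi(p_w)-\xi(\hat q)\|^2/2\}\,\varphi(w)dw}.
\]
For $b>0$, the {\it shrinkage criterion} is
\begin{equation}\label{eq:Gamma}
\Gamma^\dagger=\WAIC(n)-\frac{2\hat\lambda-k-4}{nb}\;\omega\Bigl(\frac{\Phi_n}b\Bigr)1_{\Omega_n}.
\end{equation}

By Lemma \ref{L:limit}, cross-validation and WAIC have the same local risks, so the following theorem applies to both.

\begin{Theorem}\label{T:cv}
(1) At every $q\in\MM$, WAIC is unbiased. Every criterion $\Gamma$ that is unbiased at $q$ and has $R(\Gamma;q)<\infty$ satisfies $R(\Gamma;q_n)\geq R(\WAIC;q_n)$ along every local sequence at $q$.

Let $S$ be a submodel of dimension $k$, and $\kappa=\lambda-k/2$.\\
(2) Let $\kappa\leq2$. Suppose that a criterion satisfies $R(\Gamma;q_n)\leq R(\WAIC;q_n)$ for every $q\in S$ and every local sequence in $\MM$ with direction in $\Theta_q$. Then $R(\Gamma;q)=R(\WAIC;q)$ for almost every $q\in S$.\\
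(3) Let $\kappa>2$ and $\epsilon>0$. One can choose $b$, and $A$ with $S\setminus A$ of measure less than $\epsilon$, so that the following holds. For every $q\in\MM$ and every local sequence with direction $h\in\Theta_q$, we have $R(\Gamma^\dagger;q_n)\leq R(\WAIC;q_n)$. If $q\in A$, then
\[
R(\Gamma^\dagger;q_n)\leq R(\WAIC;q_n)-\frac{2(\kappa-2)^2}{(b+\|h_\perp\|^2/2)^2}.
\]
\end{Theorem}
\noindent(Proof) (1) WAIC is unbiased by Lemma \ref{L:limit} (3) and eq.~(\ref{eq:unbiased}). If $\Gamma$ is unbiased, the function $g$ of Lemma \ref{L:rep} (2) satisfies $\EE_0[ge^{\ell(h)}]=0$ for every direction $h$. The directions include the dense subspace of those $h\in\HH$ for which $h/\sqrt q$ is bounded. The corresponding exponentials span a dense subspace of $L^2(P_0)$. Hence $g=0$, and Lemma \ref{L:rep} (2) gives the inequality.

(2) Repeat the proof of Theorem \ref{T:pred} (1), with $\Gamma$ and WAIC in place of $\hat p$ and $p^*$. Both risks are measurable in $t$, so rational $a<a'$ can again be chosen on a set of positive measure. Lemma \ref{L:rep} (2) then yields a function $g$ that contradicts Lemma \ref{L:tangent} with $s=2$.

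(3) At each generic point, eq.~(\ref{eq:gain2}) holds for $\mu_\perp$ and all large $b$. The measure $\mu_\perp$ is a Borel function of $t$, so the right side of eq.~(\ref{eq:diffineq}) is a Borel function of $(t,h_\perp)$. For each integer $b$, the generic points at which eq.~(\ref{eq:gain2}) fails thus form the projection of a Borel set, which is Lebesgue measurable. Its measure tends to zero as $b\to\infty$. Choose $b$ so that this measure is less than $\epsilon/2$. Then choose a compact set $A$ of the remaining generic points with $S\setminus A$ of measure less than $\epsilon$.

If $q\notin A$, then $\Gamma^\dagger=\WAIC(n)$ with probability tending to one. Let $q\in A$, and let $Z_\perp$ be the integral $Z$ for $\mu_\perp$. By eq.~(\ref{eq:product}),
\[
Z(Y)=(2\pi)^{k/2}e^{\|Y_\parallel\|^2/2}Z_\perp(Y_\perp).
\]
By Lemma \ref{L:limit} (1) and eq.~(\ref{eq:sub}), $c_n$ times the numerator in $\Phi_n$ tends to $(2\pi)^{k/2}Z_\perp(Y_\perp)$. By Lemma \ref{L:cone} (1) and eq.~(\ref{eq:growth}), $c_n$ times the denominator tends to
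\[
\int e^{-\|\theta-Y_\parallel\|^2/2}d\mu=(2\pi)^{k/2}Z_\perp(0).
\]
Together with eq.~(\ref{eq:consistent}), this gives ${\cal E}_n(\Gamma^\dagger)\to e_2(h)-g(Y_\perp)$, where $g$ is the function of Lemma \ref{L:improve} (2) for $\mu_\perp$. The term $e_2^\parallel$ has mean zero and is independent of $Y_\perp$. Hence the difference of the two risks is $\Delta^\perp_{h_\perp}(g)$, and eq.~(\ref{eq:gain2}) completes the proof. (Q.E.D.)

\vskip3mm\noindent
{\bf Remark.} The proof of (1) shows that the inverse correlation is forced by unbiasedness. Let $\Gamma$ be as in (1), and let $(B,B')$ be any limit in law of $(nB_g(n),n(\Gamma-L_n))$ under $q$. Then $\EE[B'|B]=2\lambda-B$. Thus every such criterion obeys eq.~(\ref{eq:sum}) up to a noise of conditional mean zero.

\section{Discussion}

We relate the theorems to the regular theory, give an example, and state their limits.

\subsection{Regular and Singular Cases}

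At an interior point of a regular model with a positive prior, $\mu$ is Lebesgue measure on the $d$ dimensional tangent space, and $2\kappa=d-k$. The conditions $\kappa>1$ and $\kappa>2$ become $d-k\geq3$ and $d-k\geq5$. These are the conditions of Stein \cite{Stein56} and Johnstone \cite{Johnstone}, and eqs.~(\ref{eq:JS}) and (\ref{eq:Gamma}) are modeled on the estimators in \cite{JS,Johnstone}. The words ``almost every'' cannot be removed even here. If $d\geq3$, shrinkage toward one point of $S$ improves the prediction at that point, whatever the value of $k$.

Brown \cite{Brown} related the admissibility of a generalized Bayes estimator of a normal mean to the recurrence of a diffusion. Since $\mu$ grows like a $2\lambda$ dimensional volume, his theory suggests the first threshold. It concerns a finite dimensional mean, however, and its admissibility part assumes a bounded risk on the convex hull of the support of the prior. Neither condition is available for a general cone measure. Lemma \ref{L:replica} replaces the pointwise bound by an averaged one, which follows from analyticity. The second threshold needs in addition the cancellation in eq.~(\ref{eq:cancel}).

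\subsection{Example}

Consider reduced rank regression $y=W_2W_1x+\mbox{noise}$, with Gaussian inputs and noise, $N_1$ inputs, $N_2$ outputs, and $H+1\leq\min(N_1,N_2)$ hidden units. Let the prior be positive on a large cube, and let $S$ be a bounded coordinate patch of the matrices of rank $H$. Then $k=H(N_1+N_2-H)$, and the formula of Aoyagi and Watanabe \cite{Aoyagi} gives
\[
\kappa=\frac j2,\qquad j=\min(N_1,N_2)-H .
\]
If $j\leq2$, neither Bayes prediction nor WAIC can be improved along $S$. If $j=3$ or $4$, Bayes prediction can be improved but WAIC cannot. If $j\geq5$, both can. In particular, both critical values occur.

The codimension of $S$ in the model is $N_1+N_2-2H-1$, which can be arbitrarily large while $j\leq2$. Counting dimensions therefore gives the wrong answer.

\subsection{Birational Invariant}

Lemma \ref{L:cone} (1) describes $\mu$ through the densities and their prior probabilities alone. Hence $\mu$ is a birational invariant, and it determines both $\lambda$ and $\nu$. The theorems show that the existence of an improvement depends on $\mu$ only through $\lambda$.

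Neither construction requires a resolution of singularities to be computed. By eq.~(\ref{eq:consistent}), the law (\ref{eq:sum}) gives a consistent estimator of $\lambda$ at generic points of the submodel. This estimator uses the ordinary posterior, whereas the estimator of Imai \cite{Imai} uses a tempered posterior and needs no submodel.

\subsection{Scope of the Results}

The comparisons are made at order $1/n$ along local sequences at each fixed point of $\MM$. We do not claim domination at a finite sample size or uniformly over $\MM$. Theorem \ref{T:pred} (2) covers all directions, including misspecified ones. Theorem \ref{T:cv} (3) is proved for the directions in $\Theta_q$, and this cone can be smaller than the tangent cone of the model. The constant $b$ depends on the model and has not been evaluated. Finally, Theorem \ref{T:cv} concerns the accuracy with which the generalization error is estimated. It does not compare the models that different criteria would select.

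\section{Conclusion}

We have determined when Bayes prediction and its cross-validation can be improved in analytic singular models. Along a $k$ dimensional submodel, the learning coefficient $\lambda$ can be lowered without loss elsewhere exactly when $\lambda-k/2>1$. Cross-validation and WAIC are the best unbiased criteria, and they can be improved over the local alternatives supported by the prior exactly when $\lambda-k/2>2$. The critical dimensions two and four of normal theory are therefore critical values of $2\lambda-k$.

\end{document}
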